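# Best-of-Many Is Universal: A Local Minimax Theorem for One-Pass Sampling Approximations of the Shapley Value

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value is often approximated by reading random coalitions once while updating a small state. Control variates improve such algorithms, and BestSHAP selects the best from a short list. We ask what else a small state can achieve. Consider bounded $n$-player games and any algorithm that keeps $M$ bits during one pass over $T$ coalitions. Each coalition may be drawn from an adaptively chosen distribution within a constant factor of the standard one, and $T$ may range from a large multiple of $n$ to a small exponential in $n$. We prove that the algorithm determines a list of $2^{O(M)}$ elementary estimators, each with a fixed control variate and sampling distribution. For every game, the algorithm's worst root mean squared error over a small neighborhood of that game is at least the error of the best listed estimator, up to an arbitrarily small constant times $\sqrt{n/T}$. The algorithm may be biased and nonlinear. Conversely, given enough samples and free computation, the best of $2^H$ control variates from a known linear space can be matched with $O(H+n\log T)$ bits. For games with a positive residual at every interaction order, the minimax error under standard sampling is therefore a staircase in the memory: exploiting order $k\ge2$ takes $\Theta(n^k)$ bits, even with exponentially many samples.

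## 1 Introduction

A cooperative game assigns a value $U(S)$ to each coalition $S\subseteq[n]$. The Shapley value (Shapley, 1953) distributes $U([n])-U(\emptyset)$ among the players according to

$$\phi_i(U)=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\binom{n-1}{|S|}^{-1}[U(S\cup\{i\})-U(S)].$$

In feature and data attribution, this sum is usually estimated from random coalitions. When $n$ is large, memory matters too. Li et al. (2026) therefore asked whether the mean squared error (MSE) can be provably minimized in linear memory, and minimized it over constant control variates. BestSHAP (Anonymous, 2027) tracks several control variates on one stream and selects the best at the end.

Both works optimize within a chosen family, and a general algorithm has many more options. It can store unusual coalitions, reweight samples, adapt its sampling distribution, or learn the game piece by piece and correct earlier samples afterwards. Its control variate need not be in memory when a sample arrives, as BestSHAP itself shows. This leaves the following question:

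*With a given amount of memory, can a one-pass sampling algorithm do better than choosing the best of many fixed estimators?*

We show that it cannot, in the local minimax sense.

**Our theoretical contributions.** Theorem 1 associates with every one-pass $M$-bit algorithm a list of $2^{O(M)}$ elementary estimators. Around every bounded game, the best of them matches the algorithm's local worst-case error, including the leading constant. The list does not depend on the game. The theorem requires sampling densities within a constant factor of the distribution used by BestSHAP, and a budget between linear and exponential in $n$. If the algorithm uses that distribution unchanged, the listed estimators differ only in their control variates.

**Our algorithmic contributions.** Theorem 2 gives converses in which stored bits are counted and computation is free. In particular, for control variates from a known linear space and a large enough budget, the memory spent on selection is logarithmic in their number. In BestSHAP it is linear. Together, the theorems express the minimax error near a class of games through its covering numbers (Corollary 1). They also determine the memory needed to exploit each interaction order when a positive residual remains (Corollary 2). On those classes, with paired sampling and enough samples, $O(n\log T)$ bits come arbitrarily close to everything achievable with $o(n^3)$ bits.

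## 2 Related Works

**Control variates and surrogates.** Least-squares methods fit additive or polynomial surrogates (Lundberg & Lee, 2017; Musco & Witter, 2025; Fumagalli et al., 2026), and Witter et al. (2025) correct a fitted surrogate by sampling its residual. The closest work to ours is Liu et al. (2026). They define regular estimators as those whose leading error term comes from a sampling law and a surrogate. They verify this property for many existing methods and optimize both ingredients. Their framework follows the theory of augmented inverse-probability weighting (Robins et al., 1994). We assume no such expansion, and we bound the number of surrogates by the memory. Uribarri & Matakos (2026) prove query lower bounds for exact values of low-order games, without a memory constraint.

**Inference with bounded memory.** Memory lower bounds are known for parity learning (Raz, 2016), high-accuracy regression (Sharan et al., 2019; OpenAI, 2026), nonparametric regression (Quan & Lin, 2022) and mean estimation (Wu et al., 2026). See Berg et al. (2023) for a survey. Those results concern learning the target itself. Here the target already fits in memory at the Monte Carlo rate, and the issue is how much of the remaining game can be cancelled. We know of no earlier reduction of arbitrary bounded-memory estimators to a list of control variates.

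**Techniques.** Local minimax comparisons follow Hájek (1972). Lemma 1 is in the spirit of the Fisher information bounds of Barnes et al. (2020). Lemma 2 adds a change of measure to Maurey's sampling argument (Pisier, 1981). The blank samples in Lemma 3 use the mixture decomposition known in privacy as a blanket (Balle et al., 2019). Lemma 4 integrates by parts as in the van Trees inequality (Gill & Levit, 1995). Algorithm 1 uses a random sign sketch (Alon et al., 1999).

## 3 Background

**Notation.** We assume $n\ge3$, write $s=|S|$ and $S^c=[n]\setminus S$, and take logarithms in base 2. The Euclidean norm is $\|\cdot\|_2$, and $[\![\cdot]\!]$ is an indicator.

We use the representation of Li et al. (2026). On nonempty proper coalitions, define

$$\mu(S)=\frac{\binom ns^{-1}}{\sqrt{Ds(n-s)}},\qquad(\mathbf z_S)_i=\begin{cases}\sqrt{D(n-s)/s},&i\in S,\\-\sqrt{Ds/(n-s)},&i\notin S,\end{cases}$$

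where $\sqrt D=\sum_{s=1}^{n-1}(s(n-s))^{-1/2}\in[1,\pi]$. Then $\|\mathbf z_S\|_2^2=nD$ and

$$\boldsymbol\phi(U)=\boldsymbol\varphi(U)+\frac{U([n])-U(\emptyset)}n\mathbf 1_n,\qquad\boldsymbol\varphi(U)=\mathbb E_\mu[U(S)\mathbf z_S].$$

The second term of $\boldsymbol\phi$ costs two queries, so our target is $\boldsymbol\varphi$. We write $\|U\|^2=\mathbb E_\mu[U^2]$ and measure distances between games in this norm. A game is *bounded* if $|U|\le1$. For $\Lambda\ge1$, let $\mathcal D_\Lambda$ be the set of densities $a$ with $\Lambda^{-1}\le a\le\Lambda$ and $\mathbb E_\mu a=1$.

**Definition 1.** An *$(M,T,\Lambda)$-algorithm* has a finitely supported random seed $\xi$ and states $Z_t\in\{0,1\}^M$, where $M\ge1$ and $Z_0$ is fixed. At step $t\le T$ it chooses $a_t\in\mathcal D_\Lambda$ as a function of $(t,\xi,Z_{t-1})$ and receives a fresh draw $S_t\sim a_t\mu$. It then computes $Z_t$ from $(t,\xi,Z_{t-1},S_t,U(S_t))$. Its output $\widehat{\boldsymbol\varphi}$ is a function of $(\xi,Z_T)$.

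The seed, the clock and all computation are free. With $O(\log T)$-bit registers, BestSHAP on a fixed candidate set has $M=O(n\log T)$ and $\Lambda=1$.

A *paired* algorithm uses densities with $a(S)=a(S^c)$ and also receives $U(S_t^c)$ at each step. The odd part $U^{\rm odd}(S)=(U(S)-U(S^c))/2$ has the same $\boldsymbol\varphi$ as $U$.

The normalized error and its local worst case are

$$\operatorname{err}(U)=\Big(\frac T{nD}\,\mathbb E\|\widehat{\boldsymbol\varphi}-\boldsymbol\varphi(U)\|_2^2\Big)^{1/2},\qquad\operatorname{err}^\epsilon(U)=\sup_{U'\text{ bounded},\ \|U'-U\|\le\epsilon}\operatorname{err}(U').$$

An *elementary estimator* $(a,W)$ consists of a density $a\in\mathcal D_\Lambda$ and a bounded game $W$, its control variate. It samples independently from $a\mu$ and returns

$$\boldsymbol\varphi(W)+\frac1T\sum_{t=1}^T\frac{U(S_t)-W(S_t)}{a(S_t)}\,\mathbf z_{S_t}.\tag{1}$$

It is unbiased and satisfies $\operatorname{err}(U)\le\|(U-W)/\sqrt a\|$. For $\operatorname{err}^\epsilon$, this bound increases by at most $\sqrt\Lambda\,\epsilon$.

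## 4 Main Results

### 4.1 Theoretical Foundation

**Theorem 1 (Universality of Best-of-Many).** *For $\epsilon\in(0,1)$ and $\Lambda\ge1$, there is $K\le(2\Lambda/\epsilon)^{O(1)}$ with the following property. If $Kn\le T\le2^{n/K}$, then every $(M,T,\Lambda)$-algorithm has a list $\mathcal L$ of at most $2^{KM}$ elementary estimators such that*

$$\operatorname{err}^\epsilon(U)\ \ge\ \min_{(a,W)\in\mathcal L}\Big\|\frac{U-W}{\sqrt a}\Big\|-\epsilon\qquad\text{for every bounded game }U.$$

*For paired algorithms, the same holds with $U^{\rm odd}$ in place of $U$ on the right.*

For $\Lambda=1$, the minimum is the distance from $U$ to a fixed list of games. Reducing the variance robustly on a game thus requires an $O(M)$-bit description of the part that is removed.

Some neighborhood is necessary. The algorithm that always outputs zero is exact whenever $U(S)=U(S^c)$ for all $S$, and no short list approximates all such games. The exponent in our bound on $K$ is large, and we have not optimized it.

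The proof studies the *influence function*, which measures how one observation changes the expected output. It has three steps.

1. Accuracy throughout a neighborhood forces an average of influence functions to be close to one of the form arising from Eq. (1).
2. The variance of the algorithm bounds the norm of that average.
3. Over all games, these averages have a net of size $2^{O(M)}$.

The last step is the main difficulty, because the influence of a sample depends on the entire later run. We replace a small fraction of the samples by *blanks*, whose values ignore the game. The algorithm cannot tell which samples are blanks, so they have the same influence function as the others. Within a block of $O(M)$ steps, their effect is described by an operator that is approximately of rank $O(M)$. That operator carries only $O(M)$ bits of information about the game.

### 4.2 Selecting from Exponentially Many Candidates

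**Theorem 2 (Selection).** *For $\epsilon\in(0,1)$ and $\Lambda\ge1$, there is $K\le(2\Lambda/\epsilon)^{O(1)}$ such that the following hold for $T\ge Kn$ and $H\ge1$.*

*(i) Let $\mathcal L$ contain at most $2^H$ elementary estimators, and let $T\ge KH$. Some $(M,T,\Lambda)$-algorithm with $M\le Kn(H+\log T)$ satisfies*

$$\operatorname{err}(U)\le\min_{(a,W)\in\mathcal L}\|(U-W)/\sqrt a\|+\epsilon\qquad\text{for every bounded }U.$$

*(ii) Let $\mathcal L$ contain at most $2^H$ games of norm at most 1. Let $V$ be a linear space of games of dimension $d\ge1$, and let $T\ge Kd\log T$. Some $(M,T,1)$-algorithm with $M\le K(H+n\log T)$ satisfies*

$$\operatorname{err}(U)\le\operatorname{dist}(U,\mathcal L)+2\operatorname{dist}(U,V)+\epsilon\qquad\text{for every bounded }U.$$

*If $\mathcal L\subseteq V$, the term $2\operatorname{dist}(U,V)$ can be dropped.*

Part (ii) is attained by the following procedure. Its memory has no term in $d$.

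> **Algorithm 1** (Best-of-many from a sketch)
>
> **Input:** budget $T$, list $\mathcal L$, orthonormal basis $\boldsymbol\psi=(\psi_1,\dots,\psi_d)$ of $V$, precision $\epsilon_0$.
>
> 1. Repeat for $G=\lceil\log T\rceil$ rounds:
>    - Read $\lceil H/(\epsilon_0^4G)\rceil$ new uniform vectors $\mathbf g\in\{\pm1\}^d$ from the seed.
>    - For all these $\mathbf g$, average $U(S)\langle\mathbf g,\boldsymbol\psi(S)\rangle[\![\|\boldsymbol\psi(S)\|_2\le T]\!]$ over the next $\lfloor\epsilon_0T/G\rfloor$ samples.
>    - Clip each average to $[-1/\epsilon_0,1/\epsilon_0]$ and round it to a multiple of $\epsilon_0$. Keep only the result $b_{\mathbf g}$.
> 2. Choose $\widehat W\in\mathcal L$ maximizing $\widehat\beta_W=2\operatorname{mean}_{\mathbf g}\big(b_{\mathbf g}\langle\mathbf g,\mathbb E_\mu[W\boldsymbol\psi]\rangle\big)-\|W\|^2$.
> 3. Apply Eq. (1) to the remaining samples, with $a=1$ and $\widehat W$ clipped to $[-1,1]$.

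## 5 Consequences

For a class $\mathcal G$ of games, let $R_{M,T}(\mathcal G)$ be the infimum of $\sup_{U\in\mathcal G}\operatorname{err}(U)$ over $(M,T,1)$-algorithms. The minimax MSE is then $nD\,R_{M,T}(\mathcal G)^2/T$.

For a nonempty class $\mathcal F$ of bounded games, let $\mathcal F^\epsilon$ contain the bounded games within distance $\epsilon$ of a member of $\mathcal F$. Let $e_H(\mathcal F)$ be the least radius at which at most $2^H$ balls centered at bounded games cover $\mathcal F$. Take $K$ large enough for both theorems.

**Corollary 1 (Memory and Covering Numbers).** *If $Kn\le T\le2^{n/K}$, then*

$$R_{M,T}(\mathcal F^\epsilon)\ge e_{KM}(\mathcal F)-\epsilon.$$

*If also $\mathcal F$ lies within distance $\epsilon$ of a $d$-dimensional linear space, $T\ge Kd\log T$ and $M\ge2Kn\log T$, then*

$$R_{M,T}(\mathcal F^\epsilon)\le e_{M/(2K)}(\mathcal F)+6\epsilon.$$

Next, let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in the membership indicators.

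**Corollary 2 (Memory Staircase).** *Fix $\rho_1\ge\dots\ge\rho_r>0$ and $\epsilon>0$. For a sufficiently large constant $C$, let*

$$\mathcal G=\{U:\ |U|\le C,\ \operatorname{dist}(U,\mathcal P_j)\le\rho_j\text{ for }1\le j\le r\}.$$

*There is $\gamma$, independent of $n$, such that for $1\le k\le r$,*

$$|R_{M,T}(\mathcal G)-\rho_k|\le\epsilon$$

*whenever $\gamma(n^k+n\log T)\le M\le n^{k+1}/\gamma$ and $\gamma n^k\log T\le T\le2^{n/\gamma}$. For paired algorithms and even $k$, this holds with $n^{k-1}$ replacing $n^k$ in both lower limits.*

Increasing the memory within one window therefore changes the minimax error by at most $2\epsilon$. For paired sampling, the case $k=2$ covers memory from order $n\log T$ to order $n^3$. At polynomial budgets, this includes the $n^2$ registers of additive least squares.

## 6 Conclusion

For one-pass sampling algorithms on bounded games, best-of-many selection is universal in the local minimax sense, and memory bounds the logarithm of the number of candidates. The model does not include permutation sampling, structured designs, or algorithms that replay earlier coalitions. Whether independent random permutations admit a similar theorem remains open.

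## A Missing Proofs

### A.1 Universality for random labels

We first treat a general Monte Carlo problem. Let $\mu$ be a law with full support on a finite set $\mathcal X$, and let $\mathcal Y$ have $m\ge2$ elements. Fix $\ell:\mathcal Y\to[-1,1]$ and $\boldsymbol\zeta:\mathcal X\to[-1,1]^n$, and put $w(x)=\|\boldsymbol\zeta(x)\|_2^2/n$.

A *source* is a law $P(x,y)=\mu(x)p(y\mid x)$ on observations $\omega=(x,y)$. An algorithm as in Definition 1 receives $\omega_t\sim a_tP$ and outputs $\mathbf F$. Its target and its error are

$$\boldsymbol\tau(P)=\mathbb E_P[\ell(y)\boldsymbol\zeta(x)],\qquad r(P)=\Big(\frac Tn\,\mathbb E\|\mathbf F-\boldsymbol\tau(P)\|_2^2\Big)^{1/2}.$$

Let $P_0$ be the source with uniform labels. Every source satisfies $P\le mP_0$. The norms $L^1,L^2$ and the inner product $\langle\cdot,\cdot\rangle_0$ refer to $P_0$.

Fix $c\in(0,1/4]$. For $u:\mathcal X\to\mathcal Y$, let $\mathcal N(u)$ be the compact set of sources with $P\ge cP_0$ and $p(u(x)\mid x)\ge1-2c$ for all $x$. Put $\kappa=m\Lambda/c$. In this subsection, $\lesssim$ hides factors $\kappa^{O(1)}$.

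**Theorem 3 (Random Labels).** *There is $K_0\le\kappa^{O(1)}$ such that, if $T\ge K_0n$, every $(M,T,\Lambda)$-algorithm has a list of at most $2^{K_0M}$ pairs $(a,W)$, with $a\in\mathcal D_\Lambda$ and $W:\mathcal X\to[-1,1]$, satisfying*

$$\max_{P\in\mathcal N(u)}r(P)\ge\min_{(a,W)}\big\|\sqrt{w/a}\,(\ell\circ u-W)\big\|-3c\qquad\text{for every }u.$$

**Influence functions.** Fix a source $P$. Let $\mathbf h_t(\xi,Z)$ be the expected output when the run continues from state $Z$ after step $t$. Let $Z_t^\omega$ be the state obtained from $Z_{t-1}$ on observing $\omega$. Define

$$\boldsymbol\Delta_t(\omega)=\mathbf h_t(\xi,Z_t^\omega)-\mathbf h_{t-1}(\xi,Z_{t-1}),\qquad\mathbf I_P(\omega)=\sum_t\mathbb E[a_t(x)\boldsymbol\Delta_t(\omega)],$$

$$J_P(\omega)=\frac1n\langle\boldsymbol\zeta(x),\mathbf I_P(\omega)\rangle,\qquad a_P=\frac1T\sum_t\mathbb E\,a_t\in\mathcal D_\Lambda.$$

Write $\operatorname{Var}\mathbf F=\mathbb E\|\mathbf F-\mathbb E\mathbf F\|_2^2$. By Cauchy–Schwarz,

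$$\|\mathbf I_P(\omega)\|_2^2\le Ta_P(x)\sum_t\mathbb E[a_t(x)\|\boldsymbol\Delta_t(\omega)\|_2^2].$$

The variables $\boldsymbol\Delta_t(\omega_t)$ are increments of the Doob martingale of $\mathbf F$. Therefore

$$\int\frac{\|\mathbf I_P\|_2^2}{a_P}\,dP\le T\operatorname{Var}\mathbf F.\tag{2}$$

Along a smooth path of sources,

$$\frac{d}{d\theta}\,\mathbb E\mathbf F=\sum_\omega\mathbf I_P(\omega)\frac{dP(\omega)}{d\theta}.\tag{3}$$

To see this, apply the product rule to the path probability $\prod_ta_t(x_t)P(\omega_t)$. The terms involving $\mathbf h_{t-1}$ contribute zero, because the $x$-marginal of $P$ is fixed.

Call $P$ *admissible* if $P\ge cP_0$ and $\operatorname{Var}\mathbf F\le n/T$. For such $P$, Eq. (2) gives

$$\|J_P\|_{L^2}^2\le\frac1n\int\|\mathbf I_P\|_2^2\,dP_0\le\frac\Lambda c.\tag{4}$$

Let $\eta\in(0,1)$ be a parameter to be chosen, and set $B=\lceil5\cdot10^4M\eta^{-6}\rceil$.

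**Lemma 1 (Short Messages).** *Let $Z\in\{0,1\}^M$ be a function of $j\le B$ independent draws $\omega_1,\dots,\omega_j$ from $P_0$. For a real function $f$ of $Z$, put $\|f\|_Z^2=\mathbb Ef(Z)^2$ and*

$$(Af)(\omega)=\sum_{t=1}^j\big(\mathbb E[f(Z)\mid\omega_t=\omega]-\mathbb Ef(Z)\big).$$

*Then $\|Af\|_{L^2}\le\sqrt j\,\|f\|_Z$. Moreover, there is a subspace $V$ of dimension less than $B$ such that $\|Af\|_{L^1}\le\eta\sqrt B\,\|f\|_Z$ for all $f\perp V$.*

*Proof.* The variables $\mathbb E[f\mid\omega_t]-\mathbb Ef$ are projections of $f$ onto mutually orthogonal spaces. The first claim follows from Bessel's inequality and Cauchy–Schwarz.

For the second, take a maximal orthonormal family $f_1,f_2,\dots$ with $\|Af_k\|_{L^1}>\eta\sqrt B$. If it has fewer than $B$ members, its span is the required $V$. Suppose otherwise, and put

$$\mathbf f=(f_k(Z))_{k\le B},\qquad\boldsymbol\chi=(\operatorname{sign}Af_k)_{k\le B},\qquad\mathbf X=B^{-1/2}\sum_t(\boldsymbol\chi(\omega_t)-\mathbb E\boldsymbol\chi).$$

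Then $\mathbb E[\mathbf f\mathbf f^\top]=I$, $\mathbb E\|\mathbf X\|_2^2\le B$, and

$$\mathbb E\langle\mathbf f,\mathbf X\rangle=B^{-1/2}\sum_{k\le B}\|Af_k\|_{L^1}>\eta B.\tag{5}$$

We split the left side into three terms. Set $b_1=9\eta^{-2}$ and $b_2=972\eta^{-4}$.

*Large population eigenvalues.* The covariance of $\boldsymbol\chi$ has trace at most $B$. Let $\Pi$ project onto its eigenspaces with eigenvalue above $b_1$. Then $\operatorname{rank}\Pi\le B/b_1$, so

$$\mathbb E\langle\mathbf f,\Pi\mathbf X\rangle\le\sqrt{\operatorname{rank}\Pi}\,\sqrt B\le\eta B/3.$$

*Large empirical eigenvalues.* Take independent copies $\omega_t'$, and define

$$\mathbf d_t=(I-\Pi)(\boldsymbol\chi(\omega_t)-\boldsymbol\chi(\omega_t')),\qquad\mathbf Y=B^{-1/2}\sum_t\mathbf d_t,\qquad\widehat\Sigma=B^{-1}\sum_t\mathbf d_t\mathbf d_t^\top.$$

We have $\mathbb E\langle\mathbf f,(I-\Pi)\mathbf X\rangle=\mathbb E\langle\mathbf f,\mathbf Y\rangle$. Also $\|\mathbf d_t\|_2^2\le4B$, and $\mathbb E[\mathbf d_t\mathbf d_t^\top]$ has operator norm at most $2b_1$ and trace at most $2B$. Separating $t\ne t'$ from $t=t'$ gives

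$$\mathbb E\operatorname{tr}\widehat\Sigma^2=B^{-2}\sum_{t,t'}\mathbb E\langle\mathbf d_t,\mathbf d_{t'}\rangle^2\le4b_1B+8B\le12b_1B.$$

Let $\widehat\Pi$ project onto the eigenspaces of $\widehat\Sigma$ with eigenvalue above $b_2$. Given the unordered pairs $\{\omega_t,\omega_t'\}$, the matrix $\widehat\Sigma$ is fixed and $\mathbf Y$ is a Rademacher sum with covariance $\widehat\Sigma$. Hence $\mathbb E\|\widehat\Pi\mathbf Y\|_2^2=\mathbb E\operatorname{tr}(\widehat\Pi\widehat\Sigma)\le12b_1B/b_2$, and

$$\mathbb E\langle\mathbf f,\widehat\Pi\mathbf Y\rangle\le B\sqrt{12b_1/b_2}=\eta B/3.$$

*The remainder.* Under the same conditioning, $Y_{\mathbf v}=\langle\mathbf v,(I-\widehat\Pi)\mathbf Y\rangle$ is sub-Gaussian with variance proxy $b_2$ for each unit vector $\mathbf v$. Thus $\mathbb E\exp(Y_{\mathbf v}^2/(4b_2))\le\sqrt2$. The direction of $\mathbf f$ lies in a fixed set of at most $2^M$ unit vectors. Over this set, Jensen's inequality gives $\mathbb E\max_{\mathbf v}Y_{\mathbf v}^2\le4b_2\ln(2^M\sqrt2)\le5b_2M$. Therefore

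$$\mathbb E\langle\mathbf f,(I-\widehat\Pi)\mathbf Y\rangle\le\sqrt{5b_2MB}\le\eta B/3.$$

The three bounds contradict Eq. (5). □

**Lemma 2 (Covering by Sampling).** *Let $\nu$ be a law on a set of contexts. To each context $\alpha$, measurably assign one of finitely many subspaces $E_\alpha$ of a Hilbert space, each of dimension at most $B$. Let $\mathcal K$ consist of the means $\mathbb Eg$ of random pairs $(\alpha,g)$ such that*

- *$g\in E_\alpha$ and $\mathbb E\|g\|^2\le1$;*
- *$\alpha$ has a density $\varrho$ with respect to $\nu$, and $\mathbb E\log^+\varrho(\alpha)\le H$.*

*Then $\mathcal K$ is convex. Every subset of $\mathcal K$ contains a $6\eta$-net of itself whose size has logarithm $O(\eta^{-2}(H+B\log(3/\eta)))$.*

*Proof.* Mixing the laws of two pairs preserves both conditions, since $t\log^+t$ is convex. So $\mathcal K$ is convex.

Fix $J=\mathbb Eg\in\mathcal K$ and take $k=\lceil\eta^{-2}\rceil$ independent copies $(\alpha_j,g_j)$. Then $\mathbb E\|k^{-1}\sum_jg_j-J\|^2\le\eta^2$. By Markov's inequality, with probability at least $1/2$ we have both

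$$\operatorname{dist}\Big(J,\sum_jE_{\alpha_j}\Big)\le2\eta\qquad\text{and}\qquad\prod_j\varrho(\alpha_j)\le2^{4kH}.$$

The first event therefore has probability at least $2^{-4kH-1}$ under $\nu^{\otimes k}$.

For each possible sum $\sum_jE_{\alpha_j}$, fix an $\eta$-net of its unit ball with at most $(3/\eta)^{kB}$ points. Draw the contexts from $\nu^{\otimes k}$, and then draw a uniform point of the corresponding net. The law of this point does not depend on $J$. Since $\|J\|\le1$, the point is within $3\eta$ of $J$ with probability at least

$$\pi_0=2^{-4kH-1}(\eta/3)^{kB}.$$

For elements of $\mathcal K$ more than $6\eta$ apart, these events are disjoint. Every such separated family thus has at most $1/\pi_0$ members, and a maximal one is the required net. □

**Lemma 3 (Few Influence Functions).** *The convex hull of $\{J_P:P\text{ admissible}\}$ has an $L^1$-net of radius $\lesssim\eta$. The convex hull of all $a_P$ has an $L^2$-net of radius $\lesssim\eta$ contained in $\mathcal D_\Lambda$. The logarithms of both sizes are $\lesssim M\eta^{-9}$.*

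*Proof.* For $a_P$, use the context $(\xi,t,Z_{t-1})$ with $t$ uniform. Its density is at most $2^M$ relative to the law in which the state is uniform and independent. Apply Lemma 2 with $E_\alpha=\operatorname{span}(a_t)$ and $g=a_t/\Lambda$.

For $J_P$, fix an admissible $P$.

*Step 1: realize the samples by rejection.* At step $t$, draw uniform thresholds $\lambda_{t,1},\lambda_{t,2},\dots\in[0,\Lambda]$ until one is at most $1/\Lambda$. Their number $k_t$ has mean $\Lambda^2$. Draw independent proposals $\omega_{t,1},\dots,\omega_{t,k_t}$ from $P$, and accept the first with $\lambda_{t,j}\le a_t(x_{t,j})$. The accepted proposal has law $a_tP$.

If $\omega_{t,1}=\omega$, it is accepted with probability $a_t(x)/\Lambda$, and otherwise the procedure starts afresh. Hence

$$\mathbf I_P(\omega)=\Lambda\sum_t\big(\mathbb E[\mathbf F\mid\omega_{t,1}=\omega]-\mathbb E\mathbf F\big).\tag{6}$$

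Generate each first proposal in two stages. With probability $c$, declare step $t$ *blank* and draw $\omega_{t,1}$ from $P_0$. Otherwise draw it from $(P-cP_0)/(1-c)$.

*Step 2: define the contexts.* Put $\bar B=\min(B,T)$. Split the run into $N=\lceil T/\bar B\rceil$ consecutive blocks of length at most $\bar B$, so that $N\bar B\le2T$. A context $\alpha$ consists of

- the seed, a uniform coordinate $i\in[n]$ and a uniform block $b\in[N]$;
- the state entering block $b$;
- the thresholds, the blank positions and all non-blank proposals in that block.

Let $\nu$ generate the seed, $i$, $b$ and the thresholds in the same way. Under $\nu$, the entering state is uniform, each step is blank with probability $1/2$, and the recorded proposals have law $P_0$. This law does not depend on $P$. Since $P\le mP_0$, the true context has density $\varrho\le2^M(2m)^{\sum_{t\in b}k_t}$. Thus

$$\mathbb E\log^+\varrho\le M+\Lambda^2B\log(2m).\tag{7}$$

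Given $\alpha$, the state $Z$ leaving the block is a function of the blank proposals, which are independent with law $P_0$. This function does not depend on $P$, and only finitely many such functions exist. Let $A_\alpha$ and $V_\alpha$ be the operator and subspace of Lemma 1. If $T<B$, there is only one block, and we instead take $V_\alpha=\operatorname{span}(1,F_i(\xi,\cdot))$. In either case $A_\alpha$ and $V_\alpha$ depend only on $\alpha$.

*Step 3: represent $J_P$.* Let $f_\alpha(Z)$ be the $i$-th coordinate of the increment of $\mathbf h_t(\xi,Z_t)$ over block $b$. This function does depend on $P$. Orthogonality of martingale increments gives

$$\mathbb E\|f_\alpha\|_Z^2\le\frac{\operatorname{Var}\mathbf F}{nN}\le\frac1{NT}.\tag{8}$$

For $t$ in block $b$, the $t$-th summand of Eq. (6) equals the conditional mean of the block increment given $\omega_{t,1}=\omega$. Conditioning further on step $t$ being blank does not change this mean. Given that $t$ is blank, $\omega_{t,1}$ is independent of the context. The $i$-th coordinate of the summand is therefore

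$$\frac1c\,\mathbb E_\alpha\Big[[\![t\text{ is blank}]\!]\ \mathbb E[f_\alpha(Z)\mid\alpha,\omega_{t,1}=\omega]\ \Big|\ i,b\Big].$$

Sum over $t$ and subtract the $P_0$-mean in $\omega$. With $v_i=\int I_{P,i}\,dP_0$, we obtain

$$I_{P,i}=v_i+\frac{\Lambda N}c\,\mathbb E[A_\alpha f_\alpha\mid i],\qquad J_P=\mathbb E\Big[\zeta_i\Big(v_i+\frac{\Lambda N}cA_\alpha f_\alpha\Big)\Big].$$

*Step 4: compress.* Let $\Pi_\alpha$ project onto $V_\alpha$, and put

$$g=\zeta_i\Big(v_i+\frac{\Lambda N}cA_\alpha\Pi_\alpha f_\alpha\Big),\qquad E_\alpha=\zeta_i\cdot\operatorname{span}(1,A_\alpha V_\alpha).$$

Then $g\in E_\alpha$ and $\dim E_\alpha\le B$. If $T<B$, then $f_\alpha\in V_\alpha$ and $J_P=\mathbb Eg$. Otherwise, Lemma 1 and Eq. (8) give

$$\|J_P-\mathbb Eg\|_{L^1}\le\frac{\Lambda N}c\cdot\frac{\eta\sqrt B}{\sqrt{NT}}\le\frac{\sqrt2\,\Lambda\eta}c.$$

In both cases, the first claim of Lemma 1 and Eqs. (4) and (8) yield

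$$\mathbb E\|g\|_{L^2}^2\le\frac\Lambda c+\frac{\Lambda^2N^2}{c^2}\cdot\frac{\bar B}{NT}\le\frac{3\Lambda^2}{c^2}.$$

Apply Lemma 2 to $cg/(2\Lambda)$, with $H$ given by Eq. (7). Every $J_P$ is within $L^1$-distance $\sqrt2\Lambda\eta/c$ of the convex set $(2\Lambda/c)\mathcal K$, and so is every convex combination. Scaling a net of $\mathcal K$ proves the claim. □

**Lemma 4 (Control-Variate Form).** *There is $T_*\lesssim n\eta^{-3}$ with the following property. Suppose $T>T_*$ and $r(P)\le1$ on $\mathcal N(u)$. Then some $J\in\operatorname{conv}\{J_P:P\in\mathcal N(u)\}$ and some $G:\mathcal X\to\mathbb R$ satisfy*

$$\|J-w\ell+G\|_{L^1}\le\eta.$$

*Proof.* Suppose not. Separate the convex set of all functions $J-w\ell+G$ from the $L^1$-ball of radius $\eta$. This gives $\chi$ with $|\chi|\le1$ and $\langle J-w\ell+G,\chi\rangle_0\ge\eta$ for all $J$ and $G$. Since $G$ is arbitrary, $\sum_y\chi(x,y)=0$ for every $x$.

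For $\boldsymbol\theta\in\mathbb R^n$, define

$$p_{\boldsymbol\theta}(y\mid x)=(1-2c)[\![y=u(x)]\!]+\frac cm\big(2+\chi(x,y)\sin\langle\boldsymbol\theta,\boldsymbol\zeta(x)\rangle\big).$$

The resulting source $P_{\boldsymbol\theta}$ lies in $\mathcal N(u)$, so it is admissible. Its bias $\mathbf b(\boldsymbol\theta)=\mathbb E\mathbf F-\boldsymbol\tau(P_{\boldsymbol\theta})$ is smooth, has bounded derivatives, and satisfies $\|\mathbf b\|_2\le\sqrt{n/T}$. By Eq. (3),

$$\operatorname{div}\mathbf b=cn\,\big\langle J_{P_{\boldsymbol\theta}}-w\ell,\ \chi\cos\langle\boldsymbol\theta,\boldsymbol\zeta\rangle\big\rangle_0.$$

Take $\boldsymbol\theta\sim N(0,\sigma^2I/n)$ with $\sigma^2=\frac\eta4\sqrt{c/\Lambda}$. Each $\langle\boldsymbol\theta,\boldsymbol\zeta(x)\rangle$ has variance at most $\sigma^2$, so $\mathbb E(1-\cos\langle\boldsymbol\theta,\boldsymbol\zeta(x)\rangle)^2\le\sigma^4$. By Eq. (4), $\|J_{P_{\boldsymbol\theta}}-w\ell\|_{L^2}\le2\sqrt{\Lambda/c}$. Hence

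$$\mathbb E\operatorname{div}\mathbf b\ge cn\big(\eta-2\sigma^2\sqrt{\Lambda/c}\big)=cn\eta/2.$$

Gaussian integration by parts gives

$$\mathbb E\operatorname{div}\mathbf b=\frac n{\sigma^2}\,\mathbb E\langle\boldsymbol\theta,\mathbf b\rangle\le\frac n\sigma\sqrt{\frac nT}.$$

These bounds are incompatible when $T>T_*=4n/(c\eta\sigma)^2$. □

*Proof of Theorem 3.* For each $\widehat J$ in the first net of Lemma 3, let $W(x)$ be

$$\frac1m\sum_y\Big(\ell(y)-\frac{\widehat J(x,y)}{w(x)}\Big)$$

clipped to $[-1,1]$, with $W(x)=0$ where $w(x)=0$. Pair each such $W$ with each density in the second net, and add the pair $(1,0)$. This list does not depend on $u$.

Fix $u$ and let $R=\max_{\mathcal N(u)}r$. If $R>1$, the pair $(1,0)$ proves the claim. Otherwise all of $\mathcal N(u)$ is admissible. Take $J$ and $G$ from Lemma 4, and let $\bar a$ be the convex combination of the $a_P$ with the same weights as $J$. Points with $w(x)=0$ contribute nothing below.

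Since $J_P^2\le w\|\mathbf I_P\|_2^2/n$, Eq. (2) gives

$$\mathbb E_\mu\frac{J_P(x,u(x))^2}{w(x)a_P(x)}\le\frac{R^2}{1-2c}\qquad\text{for all }P\in\mathcal N(u).\tag{9}$$

The map $(J,a)\mapsto J^2/a$ is jointly convex, so Eq. (9) also holds for $(J,\bar a)$.

Choose net points $\widehat J$ near $J$ and $a$ near $\bar a$, and let $W$ correspond to $\widehat J$. The functions $e_1=J-w\ell+G$ and $e_2=\widehat J-w\ell+G$ have $L^1$-norm $\lesssim\eta$. Before clipping, $wW=G-m^{-1}\sum_ye_2(\cdot,y)$. Clipping only moves $W$ closer to $\ell\circ u$. Therefore

$$w\,|\ell\circ u-W|\le|J(x,u(x))|+e(x),\qquad e(x)=|e_1(x,u(x))|+\frac1m\sum_y|e_2(x,y)|,$$

and $\mathbb E_\mu e\le m\|e_1\|_{L^1}+\|e_2\|_{L^1}\lesssim\eta$. Using also $|\ell\circ u-W|\le2$, we get

$$\sqrt w\,|\ell\circ u-W|\le\frac{|J(x,u(x))|}{\sqrt w}+\min\Big(\frac e{\sqrt w},2\sqrt w\Big)\le\frac{|J(x,u(x))|}{\sqrt w}+\sqrt{2e}.$$

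Divide by $\sqrt{\bar a}$ and take norms. Replacing $\bar a$ by $a$ changes the squared norm of the left side by at most $4\Lambda^2\|a-\bar a\|\lesssim\eta$. Thus

$$\big\|\sqrt{w/a}\,(\ell\circ u-W)\big\|\le\frac R{\sqrt{1-2c}}+\kappa^{O(1)}\sqrt\eta.$$

The first term is at most $R+2c$. Choose $\eta=\kappa^{-O(1)}$ so that the second is at most $c$. Lemmas 3 and 4 then give the stated list size and condition on $T$. □

### A.2 Proof of Theorem 1

We may assume $\|\widehat{\boldsymbol\varphi}\|_2\le\sqrt{nD}$, since projecting onto this ball cannot increase the error on a bounded game. Set

$$\epsilon_0=\frac\epsilon{10\sqrt\Lambda},\qquad\delta=\frac{\epsilon_0^4}{36},\qquad c=\epsilon_0\sqrt\delta,\qquad\mu_*=2^{-\delta n}.$$

Call $S$ *central* if $\delta n\le s\le(1-\delta)n$. The other coalitions have total mass at most $2\sum_{s<\delta n}\sqrt{2/(sn)}\le6\sqrt\delta=\epsilon_0^2$. A central coalition satisfies $|(\mathbf z_S)_i|\le\sqrt{D/\delta}$. It also satisfies $\mu(S)\le\mu_*/2$, because $\binom ns\ge2^{\min(s,n-s)}$ and every size has probability at most $1/2$.

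*Applying Theorem 3.* Let $\mathcal Y$ consist of $\lceil1/\epsilon_0\rceil+1$ equally spaced points from $-1$ to $1$, and let $\ell(y)=y$. Put $\boldsymbol\zeta(S)=\sqrt{\delta/D}\,\mathbf z_S$ on central coalitions and $\boldsymbol\zeta(S)=\mathbf 0$ elsewhere. Then $w=\delta[\![S\text{ central}]\!]$. Run the given algorithm with noncentral labels replaced by zero, and output $\mathbf F=\sqrt{\delta/D}\,\widehat{\boldsymbol\varphi}$. Let $\mathcal L$ be the list from Theorem 3, and take $K=\max(K_0,4/\delta)$.

Fix a bounded $U$ and round it to $u:\mathcal X\to\mathcal Y$, so that $|U-u|\le\epsilon_0$. Let $P\in\mathcal N(u)$ maximize $r$. Let $\bar U$ be its mean label on central coalitions and zero elsewhere. Define

$$E_P=\Big(\frac T{nD}\,\mathbb E\|\widehat{\boldsymbol\varphi}-\boldsymbol\varphi(\bar U)\|_2^2\Big)^{1/2}=\frac{r(P)}{\sqrt\delta},$$

where the expectation is over the run with source $P$. Theorem 3 gives $E_P\ge\min_{\mathcal L}\|[\![S\text{ central}]\!](u-W)/\sqrt a\|-3\epsilon_0$. Undoing the rounding costs at most $\sqrt\Lambda\epsilon_0$, and restoring the noncentral coalitions costs at most $2\sqrt\Lambda\epsilon_0$. Hence

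$$E_P\ge\min_{\mathcal L}\|(U-W)/\sqrt a\|-6\sqrt\Lambda\,\epsilon_0.\tag{10}$$

*Passing to deterministic games.* Draw a game $U'$ with independent values $U'(S)\sim p(\cdot\mid S)$ on central coalitions and zero elsewhere. We use three facts.

1. The run on $U'$ and the run with source $P$ can be coupled to agree until a central coalition repeats. A repeat has probability at most $\Lambda T^2\mu_*$.
2. By independence, $\mathbb E\|\boldsymbol\varphi(U')-\boldsymbol\varphi(\bar U)\|_2^2\le nD\mu_*$.
3. The mass of central coalitions with $U'\ne u$ has mean at most $2c\le\epsilon_0^2$ and variance at most $\mu_*$. Except with probability $\mu_*/\epsilon_0^4$, it is at most $2\epsilon_0^2$. In that case $\|U'-U\|\le(2+2\sqrt2)\epsilon_0\le\epsilon$.

Since $T\ge\epsilon_0^{-2}$, the two exceptional events have total probability at most $2\Lambda T^2\mu_*$. The normalized squared loss in $E_P$ never exceeds $4T$. By Minkowski's inequality,

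$$E_P\le\operatorname{err}^\epsilon(U)+\sqrt{T\mu_*}+\sqrt{8\Lambda T^3\mu_*}.$$

The assumption $T\le2^{n/K}$ gives $\mu_*\le T^{-4}$. The last two terms therefore sum to at most $4\sqrt{\Lambda/T}\le4\sqrt\Lambda\epsilon_0$. Together with Eq. (10), this proves the theorem for unpaired algorithms.

*Paired algorithms.* Let $\mathcal X$ be the set of complementary pairs, each represented by its member containing player 1. Fair coins in the seed restore the random orientation. Let $\mathcal Y$ be the square of the grid, let $\ell(y_1,y_2)=(y_1-y_2)/2$, and let $u$ round both values of $U$. Since $\mathbf z_{S^c}=-\mathbf z_S$, the target is again $\sqrt{\delta/D}\,\boldsymbol\varphi$. Each central pair has mass at most $\mu_*$. Draw $U'$ independently across pairs, and extend each listed $W$ by $W(S^c)=-W(S)$. The argument above now applies with $|U^{\rm odd}-\ell\circ u|\le\epsilon_0$. □

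### A.3 Proof of Theorem 2

Let $\epsilon_0$ be a sufficiently small absolute multiple of $\epsilon^2/\Lambda$. Both algorithms spend at most $\epsilon_0T$ samples on selection. They then store the selected index and run Eq. (1) on the remaining samples.

Rounding each summand in Eq. (1) to a multiple of $1/T$ uses $O(n\log T)$ bits and adds at most $T^{-1/2}$ to the error. For the selected pair $(\hat a,\widehat W)$, we thus have

$$\operatorname{err}(U)\le(1-\epsilon_0)^{-1/2}\Big(\mathbb E\big\|(U-\widehat W)/\sqrt{\hat a}\big\|^2\Big)^{1/2}+T^{-1/2}.\tag{11}$$

(i) Store $\lceil H/\epsilon_0^2\rceil$ samples from $\mu$, with values rounded to precision $\epsilon_0$. Each takes $n+O(\log(1/\epsilon_0))$ bits. Select the pair minimizing the empirical mean of $(U-W)^2/a$, a function with values in $[0,4\Lambda]$. By Hoeffding's maximal inequality, its population mean exceeds the minimum by $O(\Lambda\epsilon_0)$ in expectation. Apply Eq. (11).

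(ii) Implement the accumulators of Algorithm 1 to precision $1/T$. Their increments have magnitude at most $\sqrt d\,T\le T^2$, so each takes $O(\log T)$ bits. One round therefore uses $O(H\epsilon_0^{-4}+\log T)$ bits. The retained numbers use $O((H\epsilon_0^{-4}+\log T)\log(1/\epsilon_0))$ bits in total. This gives the memory bound.

Put $\mathbf w=\mathbb E_\mu[U\boldsymbol\psi]$ and $\mathbf w_W=\mathbb E_\mu[W\boldsymbol\psi]$. Both have norm at most 1. In a round of length $T_0=\lfloor\epsilon_0T/G\rfloor$, let $\widehat{\mathbf w}$ be the sample mean of $U\boldsymbol\psi[\![\|\boldsymbol\psi\|_2\le T]\!]$. This vector is never stored. Since $\mathbb E_\mu\|\boldsymbol\psi\|_2^2=d$, its variance is at most $d/T_0$. Its squared bias is at most $d/T^2$, by the inequalities of Bessel and Markov. For large $K$, it follows that $\mathbb E\|\widehat{\mathbf w}-\mathbf w\|_2^2\le\epsilon_0^2$.

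Condition on the samples. Clipping is 1-Lipschitz and changes a number $x$ by at most $\epsilon_0x^2/4$. Also $\mathbb E_{\mathbf g}\langle\mathbf g,\mathbf w\rangle^4\le3$. Hence, for every $W\in\mathcal L$,

$$\big|\mathbb E_{\mathbf g}[b_{\mathbf g}\langle\mathbf g,\mathbf w_W\rangle]-\langle\mathbf w,\mathbf w_W\rangle\big|\le\big(\mathbb E_{\mathbf g}(b_{\mathbf g}-\langle\mathbf g,\mathbf w\rangle)^2\big)^{1/2}\le\|\widehat{\mathbf w}-\mathbf w\|_2+O(\epsilon_0).$$

The summands $b_{\mathbf g}\langle\mathbf g,\mathbf w_W\rangle$ are conditionally independent and have sub-Gaussian norm $O(1/\epsilon_0)$. There are at least $H\epsilon_0^{-4}$ of them. The sub-Gaussian maximal inequality over $\mathcal L$ gives

$$\mathbb E\max_{W\in\mathcal L}|\widehat\beta_W-\beta_W|=O(\epsilon_0),\qquad\beta_W=2\langle\mathbf w,\mathbf w_W\rangle-\|W\|^2.$$

Let $U_V$ be the projection of $U$ onto $V$. Then $\beta_W=\|U_V\|^2-\|U_V-W\|^2$, so

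$$\mathbb E\|U_V-\widehat W\|^2\le\operatorname{dist}(U_V,\mathcal L)^2+O(\epsilon_0).$$

Two triangle inequalities now give

$$\big(\mathbb E\|U-\widehat W\|^2\big)^{1/2}\le\operatorname{dist}(U,\mathcal L)+2\operatorname{dist}(U,V)+O(\sqrt{\epsilon_0}).$$

If $\mathcal L\subseteq V$, Pythagoras' theorem gives this bound without the middle term. Clipping $\widehat W$ cannot increase its distance from $U$, so Eq. (11) completes the proof. □

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* For the lower bound, take the supremum over $U\in\mathcal F$ in Theorem 1. For the upper bound, apply Theorem 2(ii) to an optimal cover with $H=M/(2K)$. Every $U\in\mathcal F^\epsilon$ has $\operatorname{dist}(U,\mathcal L)\le e_H(\mathcal F)+\epsilon$ and $\operatorname{dist}(U,V)\le2\epsilon$. □

*Proof of Corollary 2.* Assume $\epsilon\le\min(\rho_r,1)$ and $C\ge1$, and put $\epsilon_0=\epsilon/10$. We apply both theorems after dividing the games by $C$, with accuracy $\epsilon_0/C$. For large $\gamma$, the conditions on $T$ force $n$ to be large.

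*Upper bound.* Take $V=\mathcal P_k$, whose dimension is $O(n^k)$. Let $\mathcal L$ be an $(\epsilon_0/C)$-net of its unit ball, so that $H=O(n^k)$. Theorem 2(ii) gives error at most $\rho_k+2\epsilon_0$.

For even $k$, the odd part of a member of $\mathcal P_k$ lies in $\mathcal P_{k-1}$. Taking odd parts is a contraction, so $\operatorname{dist}(U^{\rm odd},\mathcal P_{k-1})\le\rho_k$. A paired algorithm can therefore run the same procedure on $U^{\rm odd}$ with $V=\mathcal P_{k-1}$.

*Lower bound.* Fix an algorithm and its list $\mathcal L$ from Theorem 1, rescaled by $C$. For each of the $d=\binom{\lfloor n/2\rfloor}{k+1}$ sets $A\subseteq[\lfloor n/2\rfloor]$ of size $k+1$, put

$$\psi_A(S)=\prod_{i\in A}\big([\![2i-1\in S]\!]-[\![2i\in S]\!]\big).$$

These functions are orthogonal, because swapping the two players of a pair indexed by $A\triangle A'$ preserves $\mu$ and negates $\psi_A\psi_{A'}$. They have a common squared norm $v$, the probability that $S$ splits $k+1$ given pairs. Sizes in $[n/4,3n/4]$ carry constant mass, so $v$ is bounded below in terms of $k$.

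With independent uniform signs $\sigma_A$, define

$$Q=\frac{\rho_k-2\epsilon_0}{\sqrt{vd}}\sum_A\sigma_A\psi_A\in\mathcal P_{k+1},$$

and let $U$ be $Q$ clipped to $[-C,C]$. Then $\|Q\|=\rho_k-2\epsilon_0$. We have $|Q-U|\le Q^2/(4C)$ and $\mathbb EQ(S)^4\le3\rho_1^4/v^2$. For large $C$, Markov's inequality gives $\|Q-U\|\le\epsilon_0$ with probability at least $3/4$.

For each fixed game $W\ne0$, the inequalities of Hoeffding and Bessel give

$$\Pr\big(|\mathbb E_\mu[QW]|>\epsilon_0\|W\|\big)\le2\exp\big(-d\epsilon_0^2/(2\rho_1^2)\big).$$

Since $|\mathcal L|\le2^{KM}$ and $M\le n^{k+1}/\gamma$, for large $\gamma$ none of these events occurs, with probability at least $3/4$. In that case $\operatorname{dist}(Q,\mathcal L)\ge\|Q\|-\epsilon_0$.

Fix signs with both properties. Then $\operatorname{dist}(U,\mathcal L)\ge\rho_k-4\epsilon_0$. By Theorem 1, the worst error over games $U'$ with $|U'|\le C$ and $\|U'-U\|\le\epsilon_0$ is at least $\rho_k-5\epsilon_0$. Every such $U'$ belongs to $\mathcal G$, because $\|U'\|\le\rho_k$ and $\operatorname{dist}(U',\mathcal P_{k+1})\le2\epsilon_0\le\rho_r$.

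When $k$ is even, $Q$ and $U$ are odd, so the same lower bound holds for paired algorithms. □
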